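# Singular-value truncations as neurons and the expressive power of approximately contracted PEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural quantum states (NQS) can efficiently simulate tensor contractions, and they describe volume-law states that projected entangled pair states (PEPS) cannot. We determine how far this separation extends to the wave function actually returned by a PEPS algorithm, namely one-sided boundary contraction with singular-value truncation, in exact arithmetic. On a bare $L\times L$ lattice the separation survives, because of the last row. After adding one row without spins, truncated PEPS of polynomial bond dimension approximate every NQS of polynomial size and precision whose depth is at most a small constant times $L$. With polynomially many such rows, and singular-value gaps resolvable with polynomially many bits, the two classes coincide. Asking the contraction to look converged does not restore the area law. We construct a product state, written as a PEPS of bond dimension 14 with two spinless rows, whose contraction returns exactly $L^2/2$ Bell pairs across the middle of the lattice. It does so for every cutoff from 7 to $2^{L/2-1}$, with arbitrarily small discarded weight.

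---

***Introduction –*** A variational wave function is useful only if its amplitudes can be computed. For neural quantum states (NQS) [1] this is part of the definition. For projected entangled pair states (PEPS) [2], exact contraction is #P-hard [3]. Monte Carlo calculations therefore absorb the lattice one row at a time and compress the intermediate result by singular-value truncation [4].

Sharir, Shashua and Carleo [5] proved that neural networks simulate efficient exact contractions, and sketched an extension to contractions with truncation. Neural networks also support volume-law entanglement [6], while PEPS obey an area law. Their representability diagram accordingly places efficiently contracted PEPS, exact or approximate, strictly inside NQS.

The area law, however, concerns the exact PEPS. Liu, Du, Peng, Gray and Chan [7] observed that the output of a truncated contraction is a variational wave function in its own right, and found numerical evidence of volume-law behavior in such functions. They also represented neural networks by tensor networks, but did so by giving the tensor network the geometry of a Boolean circuit. This leaves open what truncation itself can compute on the square lattice. It also leaves open whether that power disappears once the calculation passes the usual convergence tests.

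In this work we answer both questions for one-sided boundary contraction. We show that a single truncation can act as a full layer of neurons, so that one compression sweep evaluates a deep network. We prove a converse under a gap assumption, and a lower bound showing that one extra row without spins is necessary. We then show that, with a number of extra rows proportional to the depth, the simulation can be made insensitive to the cutoff over an exponentially long range.

***Preliminaries –*** We consider $N=L^2$ spins $s_i\in\{\pm1\}$ on an $L\times L$ lattice, numbered row by row, with $L\ge4$ even. States are compared by the fidelity $F(\psi,\phi)=|\langle\psi|\phi\rangle|^2/(\|\psi\|^2\|\phi\|^2)$.

As in Ref. [5], an NQS is a function $\psi(s)=\exp(g_1(s)+ig_2(s))$, where $g_1,g_2$ are the outputs of a real feed-forward network with softplus, ReLU or identity activations. We write $m\ge N$ for a bound on its number of edges and $\ell$ for its depth. It has *precision* $b$ if all parameters have modulus at most $2^b$.

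Our PEPS have open boundaries, bond dimension $D$, $L$ columns and $H=L+r$ rows. The last $r$ rows are *idle*, meaning that their tensors have no physical index. Idle rows do not weaken the area law: the exact state has Schmidt rank at most $D^L$ across every horizontal cut.

Once $s$ is fixed, row $t$ is a matrix product operator $M_t$ from its upper legs to its lower legs. The first row is a vector, the last is a covector, and the exact amplitude is $M_H\cdots M_1$. For a vector $\phi$ on $L$ legs, let $T_j\phi$ retain its $\chi$ largest Schmidt components across cut $j$, which lies between legs $j$ and $j+1$. The *truncated PEPS* with cutoff $\chi$ is

$$
\Psi_\chi(s)=M_H\,C\,M_{H-1}\,C\cdots M_2\,C\,M_1,\qquad C=T_{L-1}\circ\cdots\circ T_1 . \tag{1}
$$

Here $C$ is the standard compression sweep of a matrix product state (MPS) in canonical form [8, 9], without renormalization. The *discarded weight* of a truncation is $\|\phi-T_j\phi\|^2/\|\phi\|^2$. Its *gap* is $\sigma_\chi^2-\sigma_{\chi+1}^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the Schmidt values of $\phi$.

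A truncated PEPS has *precision* $b$ if three conditions hold:

- Its tensor entries have modulus at most $2^b$.
- For every $s$, each truncation either discards nothing or has gap at least $2^{-b}$.
- $\max_s|\Psi_\chi(s)|\ge2^{-b}$.

Finally, a *threshold network* of width $w\ge N$, depth $\ell$ and weight $K\ge 1$ starts from $x^0=(s,1,\dots,1)\in\{\pm1\}^w$ and computes

$$
x^{t}=\operatorname{sgn}(W^tx^{t-1}+\theta^t),\qquad f(s)=c_0+\sum_kc_kx^\ell_k .
$$

The $c_k$ are complex. The $W^t,\theta^t$ have integer entries with $\sum_i|W^t_{ki}|+|\theta^t_k|\le K$, and the arguments of $\operatorname{sgn}$ never vanish.

***Main Results –*** Our first result is that each sweep in Eq. (1) can evaluate $L-2$ fully connected layers.

**Theorem 1.** *Let $r\ge1$, and let $f$ be computed by a threshold network of width $w$, weight $K$ and depth at most $r(L-2)$. There is a PEPS with $r$ idle rows and $D=4w^2$ such that, at cutoff $\chi=w$,*

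$$\Psi_\chi(s)=f(s)\quad\text{for all }s .$$

*Every truncation either discards nothing, or acts on a vector with $\|\phi\|\ge1$ and has gap at least $\|\phi\|^2/(18K^2w^2)$.*

The proof, in App. B, has two steps. First, we build a boundary MPS whose squared Schmidt values at one cut are a prescribed positive linear function of those retained at the previous cut. Each neuron owns two Schmidt values, placed slightly above and slightly below a common level according to the sign of its input. Keeping the larger half evaluates all neurons of the layer at once. Second, we show that the next row can read off the surviving components exactly.

Standard results on threshold circuits extend the theorem to ordinary NQS (see App. C).

**Claim 1.** *Let $\psi$ be an NQS with $m$ edges, depth $\ell$ and precision $b$, rescaled so that $\max_s|\psi(s)|=1$. For every $q\ge1$ there is a threshold network of depth $O(\ell)$, with $w,K=\mathrm{poly}(m,b,q)$ and $c_k=O(1)$, such that $\max_s|f(s)-\psi(s)|\le2^{-q}$.*

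Taking $q\ge N/2+\log_2(1/\epsilon)$ gives $\|f-\psi\|\le\epsilon\|\psi\|$, and hence:

**Corollary 1.** *Every such NQS is approximated to fidelity $1-\epsilon^2$ by a truncated PEPS with $r=\lceil C_0\ell/L\rceil$ idle rows, where $C_0$ is an absolute constant. Its bond dimension, cutoff and precision are $\mathrm{poly}(m,b,\log(1/\epsilon))$. In particular, one idle row suffices up to depth $\sqrt N/C_0$.*

The log-amplitude error used in Ref. [5] is also controlled. If $|\psi|\ge f_{\min}$ everywhere, then $q\ge\log_2(2/\epsilon f_{\min})$ bounds it by $\epsilon$, modulo $2\pi i$.

In the other direction, we give a complete version, under a gap assumption, of the simulation sketched in Ref. [5]. The proof is in App. D.

**Theorem 2.** *Let $\Psi_\chi$ be a truncated PEPS of precision $b$ with $n=HL$ tensors. For every $q\ge1$ there is a softplus NQS $\psi$ with $\max_s|\psi(s)-\Psi_\chi(s)|\le2^{-q}$. Its number of edges and its precision are $\mathrm{poly}(n,D,\chi,b,q)$, and its depth is $n\cdot\mathrm{polylog}(nD\chi bq)$.*

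Taking $q\ge b+N/2+\log_2(1/\epsilon)$ and combining with Corollary 1 gives an equivalence.

**Corollary 2.** *The following families of states approximate each other to fidelity $1-\epsilon^2$, for any $\epsilon\ge2^{-\mathrm{poly}(N)}$:*

1. *NQS whose size and precision are polynomial in $N$;*
2. *truncated PEPS whose bond dimension, cutoff, precision and number of idle rows are polynomial in $N$.*

*For $r\ge L$, both conversions match depth to $rL$ up to polylogarithmic factors.*

For MPS, Ref. [5] obtains very shallow networks by contracting in parallel. No such improvement of Theorem 2 should be expected. Any Boolean circuit can be padded with unused inputs until $L-2$ exceeds its depth, and Theorem 1 then applies with $r=1$. Polylogarithmic depth in Theorem 2 would thus, by the construction in Claim 1, give every polynomial-size circuit an equivalent of polynomial size and polylogarithmic depth.

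The last row in Theorem 1 is a product of single-leg covectors. For $r=1$ the exact state is therefore an ordinary $L\times L$ PEPS, and the idle row only makes the algorithm perform one more sweep. That sweep cannot be omitted (see App. C).

**Claim 2.** *Let $\Theta$ consist of $L/2$ Bell pairs between the two halves of row $L$, with all other spins in the uniform superposition. NQS with $O(N)$ edges approximate $\Theta$ arbitrarily well. Every truncated PEPS with $r=0$ satisfies $F(\Psi_\chi,\Theta)\le\chi D\,2^{-L/2}$.*

The contraction in Theorem 1 is visibly unconverged, since it discards about half of the weight at most steps. One might hope to recover the area law by admitting only contractions with small discarded weight, whose output does not change as $\chi$ grows. Our third theorem rules this out. It is convenient to state it for the absolute-value activation:

$$
z^1=W^1s+\theta^1,\qquad z^{t+1}=W^{t+1}|z^t|+\theta^{t+1},\qquad f(s)=c_0+\sum_kc_k|z^\ell_k| . \tag{2}
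$$

Here $z^t\in\mathbb R^w$, the width $w\ge1$ is unrestricted, and $W^t,\theta^t$ are real.

**Theorem 3.** *Let $f$ be given by Eq. (2) with $\ell<L/2$, and assume that no $z^t_k(s)$ is zero. For every $0<\delta<1$ there is a PEPS with $\ell+1$ idle rows and $D=2w+4$ such that*

$$
\Psi_\chi(s)=f(s)\quad\text{for all }s\text{ and all }\ w+2\le\chi\le2^{L/2-\ell},
$$

*and every discarded weight is at most $\delta$. This holds for any resolution of ties and any order of the cuts within a sweep. It also holds if $C$ is replaced by a closest MPS of bond dimension $\chi$.*

The proof, in App. E, adds an auxiliary component with a flat Schmidt spectrum whose rank doubles from row to row. Its Schmidt values lie between those that the computation must keep and those that it must discard. Any increase of the cutoff is spent on this component, which the last row annihilates.

For a nonzero integer $z$ we have $\operatorname{sgn}z=|z+\frac12|-|z-\frac12|$. Claim 1 therefore yields:

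**Corollary 3.** *There is a constant $c>0$ with the following property. For every NQS of depth $\ell\le cL$ and all $\epsilon,\delta\in(0,1)$, there is a PEPS with $O(\ell)$ idle rows and $D=\mathrm{poly}(m,b,\log(1/\epsilon))$ whose truncated contraction returns one and the same state for all $D\le\chi\le2^{L/4}$. That state has fidelity at least $1-\epsilon^2$ with the NQS, and all discarded weights are at most $\delta$.*

Constant bond dimension already suffices for the largest possible violation of the area law.

**Corollary 4.** *For every even $L\ge8$ and $0<\delta<1$ there is a PEPS with $D=14$ and two idle rows whose exact state is a product state. For every cutoff $7\le\chi\le2^{L/2-1}$, its truncated contraction has discarded weights at most $\delta$ and returns exactly $N/2$ Bell pairs between the upper and lower halves of the spins.*

Every exact PEPS of bond dimension $D'$ has fidelity at most $D'^L2^{-N/2}$ with this output. The range of cutoffs is optimal up to the constant in the exponent, because nothing is truncated once $\chi\ge D^{L/2}$.

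***Discussion –*** The separation of Ref. [5] holds for exact PEPS, and hence for contractions that are close to the exact PEPS. For the output of the boundary algorithm, and networks of depth up to order $\sqrt N$, it is a boundary effect that one additional sweep removes. With enough idle rows, the inclusion of truncated PEPS in NQS becomes an equality. Theorem 3 shows that the discarded weight and the dependence on $\chi$ cannot, in general, tell an accurate contraction from one that is running a neural network.

Our results concern expressive power. The tensors are specially designed, the polynomial overheads are not optimized, and we make no claim about what variational optimization will find. The order of contraction also matters. If the two halves of the lattice are contracted separately and joined at a fixed horizontal cut, the output has Schmidt rank at most $D^L$ across that cut. Truncations that use an approximate environment from the remaining rows are not covered here, and it would be interesting to know whether they admit an analogue of Theorem 3.

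## Appendix A: Related Works on Representing Neural Networks by Tensor Networks

Exact mappings from restricted Boltzmann machines to MPS and PEPS are known, with exponentially large bond dimension in general [10, 11].

The closest earlier work is Ref. [7]. The idea of treating Eq. (1) as an ansatz comes from there, where it is called a tensor network function. Its volume-law evidence is numerical and concerns the dynamics of a kicked Ising chain. Its neural-network construction uses one tensor per logic gate and discards nothing. Any construction that discards nothing obeys the rank bound $D^L$ on our lattice, however many idle rows are added, so it cannot yield Theorem 1 or 3.

Maass showed that selecting the largest among positively weighted sums can simulate threshold gates [12]. Lemma 1 below is a version of this idea, using the standard dual-rail encoding of bits. Here the selection must be realized by Schmidt values, and the survivors keep analog magnitudes that have to be controlled over arbitrarily many layers.

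Misleading convergence has been reported numerically in truncated circuit simulations [13]. We know of no earlier proof of an exponentially long plateau for boundary contraction.

## Appendix B: Proof of Theorem 1

We first realize one layer by a selection, then realize successive selections by a sweep, and finally assemble the rows.

### 1. One layer

Index a basis of $\mathbb C^{2w}$ by pairs $\alpha=(k,\tau)$, with $1\le k\le w$ and $\tau=\pm1$. Encode $x\in\{\pm1\}^w$ by

$$
S(x)=\{(k,x_k):1\le k\le w\},\qquad v(x)=\sum_{\alpha\in S(x)}|\alpha\rangle .
$$

Set $\eta=1/(6K^2)$. To a layer $x'=\operatorname{sgn}z$, with $z=Wx+\theta$, associate the matrix

$$
E_{(k,\tau),(i,\tau')}=1+\eta\tau\,(W_{ki}\tau'+\theta_k/w).
$$

Its entries lie within $\eta K\le1/6$ of 1. Each column sums to $2w$, because the corrections with $\tau=\pm1$ cancel.

**Lemma 1.** *Let $p$ be supported on $S(x)$, with entries there in $[\mu,(1+3\eta K)\mu]$ for some $\mu>0$. Put $Z=\sum_\alpha p_\alpha$. Then $(Ep)_\alpha\ge Z+\eta\mu/2$ for $\alpha\in S(x')$, and $(Ep)_\alpha\le Z-\eta\mu/2$ otherwise. Any two entries of $Ep$ have ratio at most $1+3\eta K$.*

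*Proof.* Write $p_{(i,x_i)}=\mu(1+d_i)$ with $0\le d_i\le3\eta K$. Then

$$
(Ep)_{(k,\tau)}=Z+\eta\mu\tau\Big[z_k+\sum_id_i\,(W_{ki}x_i+\theta_k/w)\Big].
$$

The sum has modulus at most $3\eta K^2=1/2$, while $z_k$ is a nonzero integer. This proves the first assertion. All entries of $Ep$ lie in $[(1-\eta K)Z,(1+\eta K)Z]$, and $(1+\eta K)/(1-\eta K)\le1+3\eta K$. ∎

The restriction of $Ep$ to its $w$ largest entries again satisfies the hypothesis, now for $x'$. The deviations from uniformity therefore do not accumulate.

### 2. One sweep

Take $L-2$ consecutive layers with matrices $E^{(2)},\dots,E^{(L-1)}$. For $u\in\mathbb C^{2w}$ define

$$
\Phi(u)=\sum_{\alpha_1,\dots,\alpha_{L-1}}u_{\alpha_1}\prod_{j=2}^{L-1}\sqrt{E^{(j)}_{\alpha_j,\alpha_{j-1}}}\;
|\alpha_1\rangle|\alpha_1\alpha_2\rangle\cdots|\alpha_{L-2}\alpha_{L-1}\rangle|\alpha_{L-1}\rangle . \tag{3}
$$

This is an MPS of bond dimension $2w$ on $L$ legs of dimension at most $4w^2$. It depends linearly on $u$, through its first tensor.

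Let $u=v(x)$. Put $S_1=S(x)$, and let $S_2,\dots,S_{L-1}$ encode the successive outputs of the layers. We show by induction that $T_j\cdots T_1\Phi(u)$ is the sum (3) restricted to $\alpha_i\in S_i$ for all $i\le j$.

Suppose that the restrictions hold for $i<j$. Grouping terms by $\alpha=\alpha_j$ writes the current vector across cut $j$ as

$$\phi=\sum_\alpha|A_\alpha\rangle|B_\alpha\rangle .$$

Both leg $j$ and leg $j+1$ record $\alpha$. Hence both families are orthogonal, and this is a Schmidt decomposition. The column sums give $\|B_\alpha\|^2=(2w)^{L-1-j}$ for every $\alpha$. The numbers $p^j_\alpha=\|A_\alpha\|^2$ obey

$$
p^1=v(x),\qquad p^j=E^{(j)}\big(p^{j-1}|_{S_{j-1}}\big).
$$

For $j=1$ the rank is $w$ and nothing is discarded. For $j\ge2$, Lemma 1 applies inductively and shows that the $w$ largest components are exactly those in $S_j$. This completes the induction.

In the notation of the lemma, $\sum_\alpha p^j_\alpha=2wZ\le3w^2\mu$. The gap divided by $\|\phi\|^2$ is thus at least $\eta/(3w^2)=1/(18K^2w^2)$. The retained entries of $p^j$ are at least $Z\ge\mu$, so they remain at least 1, and $\|\phi\|\ge1$.

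### 3. Reading the result

Apply the following covectors to the first $L-1$ legs of $C\Phi(v(x))$:

$$
|\alpha\rangle\mapsto1\ \text{ on leg }1,\qquad
|\alpha\alpha'\rangle\mapsto\frac1{w\sqrt{E^{(j)}_{\alpha',\alpha}}}\ \text{ on leg }j=2,\dots,L-1 . \tag{4}
$$

Every surviving term now has coefficient $w^{-(L-2)}$. For each $\alpha_{L-1}\in S_{L-1}$ there are $w^{L-2}$ such terms. The vector left on leg $L$ is therefore exactly $v(y)$, where $y$ is the output of the $L-2$ layers. The covectors do not depend on $x$.

### 4. Assembling the PEPS

Each row $t<H$ is the composition of three linear maps.

1. Apply the covectors (4) of the preceding row, leaving a register $v(x)$ at site $L$. The first row starts from $v(1,\dots,1)$ instead.
2. Pass the register leftward to site 1. A site carrying spin $s_i$ applies $|i,\pm1\rangle\mapsto|i,s_i\rangle$ and fixes the other basis vectors. This overwrites $x_i$ by $s_i$.
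3. Feed the register into Eq. (3), whose legs are the lower legs of the row.

Each horizontal bond carries one leftward and one rightward index of dimension $2w$, so $D=4w^2$ suffices. Each tensor depends only on its own spin.

Rows $1,\dots,L-1$ use identity layers. After step 2 of row $L$, the register is thus $v(x^0)$. The $r$ rows $L,\dots,H-1$ use the layers of the given network, padded with identity layers. Row $H$ applies (4), together with $|k,\tau\rangle\mapsto c_k\tau+c_0/w$ on leg $L$. Its output is $f(s)$. ∎

All tensor entries are $O(1+\max_k|c_k|)$. With the gap bound, this gives the precision stated in Corollary 1.

## Appendix C: Proofs of Claims 1 and 2

### 1. Proof of Claim 1

We use the following known fact [14]. Comparison, iterated addition, iterated multiplication and division of binary integers have constant-depth, polynomial-size circuits of majority and negation gates. Such circuits can therefore evaluate a fixed polynomial of polynomial degree to polynomially many bits.

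The activations are 1-Lipschitz, and all node values are bounded by $((m+2)2^b)^\ell$. Fixed-point arithmetic with $\nu=O(q+\ell(b+\log m))$ bits thus determines $g_1,g_2$ to within $2^{-q-4}$. Affine maps and ReLU take constant depth.

For softplus, use $\max(x,0)$ when $|x|>\nu$, with error at most $e^{-\nu}$. Otherwise use the Taylor polynomial of degree $O(\nu)$ at the nearest integer. Softplus is analytic and bounded by $O(\nu)$ on the unit disc around that integer, so the error is at most $2^{-\nu}$. All $2\nu+1$ candidate polynomials can be evaluated in parallel before one is selected.

At the output, subtract the constant $\max_sg_1(s)$ from $g_1$, and return zero if the result is below $-\nu$. Otherwise reduce $g_2$ modulo $2\pi$ and evaluate a Taylor polynomial of the exponential of degree $O(\nu)$. The result is an affine function of its binary digits, with bounded coefficients.

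The whole circuit has depth $O(\ell)$ and polynomial size. Insert copy gates and constant gates to make it layered and of uniform width. Replacing each integer argument $z$ by $2z\pm1$ prevents it from vanishing. ∎

### 2. Proof of Claim 2

Take $g_2=0$ and $g_1=-\lambda\sum_{j\le L/2}|s_{L,j}-s_{L,j+L/2}|$, where $s_{L,j}$ is the $j$th spin of row $L$. This NQS tends to $\Theta$ as $\lambda\to\infty$.

For the lower bound, fix the spins $s'$ of the first $L-1$ rows. These determine the last compressed boundary vector, which has rank at most $\chi$ across the middle cut. Hence $\Psi_\chi(s',\cdot)$ has rank at most $\chi D$ between the halves of row $L$. The normalized state $\beta$ of the Bell pairs has $2^{L/2}$ equal Schmidt values, so

$$
|\langle\beta|\Psi_\chi(s',\cdot)\rangle|^2\le\chi D\,2^{-L/2}\,\|\Psi_\chi(s',\cdot)\|^2 .
$$

Summing over $s'$ bounds the weight of $\Psi_\chi$ in the subspace where row $L$ is in state $\beta$. That subspace contains $\Theta$. ∎

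## Appendix D: Proof of Theorem 2

We show that truncation is stable under perturbations, and then carry out each truncation with a shallow Boolean circuit. Matrix norms in this appendix are Frobenius norms.

We use two facts stated in Ref. [15]. For matrices with rational real and imaginary parts, the following tasks have Boolean circuits of polynomial size and polylogarithmic depth:

- computing iterated sums and products;
- given a Hermitian $\rho$ and a tolerance written in binary, finding a unitary $U$ and a real diagonal $\Lambda$ with $U\Lambda U^\dagger$ within that tolerance of $\rho$.

### 1. Stability of one truncation

The following is a Davis–Kahan-type estimate. Its gapped case follows the curvature argument of Ref. [16].

**Lemma 2.** *Let $R\ge1$ and $0<\gamma,e\le1$. Let $X$ be a matrix with $\|X\|\le R$ that has rank at most $\chi$ or gap at least $\gamma$, and let $X_\chi$ be its truncation. Suppose that $\|Y-X\|\le e$, and that $A$ is Hermitian with $\|A-YY^\dagger\|\le e^2$. If $P$ maximizes $\operatorname{tr}PA$ among orthogonal projectors of rank at most $\chi$, then*

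$$\|PY-X_\chi\|\le 9\chi R^2e/\gamma .$$

*Proof.* If $\operatorname{rank}X\le\chi$, let $P_0$ project onto the range of $X$. Since $\operatorname{tr}(P_0-P)A\le0$,

$$
\|(1-P)Y\|^2\le\|(1-P_0)Y\|^2+\operatorname{tr}\big[(P_0-P)(YY^\dagger-A)\big]\le(1+\sqrt{2\chi})\,e^2 .
$$

Thus $\|PY-X\|\le3\chi e$.

Otherwise let $P_0$ project onto the leading $\chi$ left singular vectors of $X$. Put $a=\operatorname{tr}P_0(1-P)$ and $a'=\operatorname{tr}(1-P_0)P$. Then $a\ge a'$ and $a+a'=\|P-P_0\|^2$, so

$$
\tfrac\gamma2\|P-P_0\|^2\le\sigma_\chi^2a-\sigma_{\chi+1}^2a'\le\operatorname{tr}\big[(P_0-P)XX^\dagger\big]\le\|P-P_0\|\,\|XX^\dagger-A\| .
$$

The last factor is at most $4Re$. Hence $\|P-P_0\|\le8Re/\gamma$, and $\|PY-P_0X\|\le e+8R^2e/\gamma$. ∎

### 2. Simulating the contraction

All row operators and all boundary vectors in Eq. (1) have norm at most $R=(2^bD^2)^n$. Set

$$G=9\chi R^22^b,\qquad e_0=2^{-q-2}G^{-n}.$$

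Note that $\log(1/e_0)$ is polynomial. Round the tensors so that each row operator changes by at most $e_0$.

We store the boundary vector as an MPS with rational entries and bond dimension at most $\chi D$, and apply the rounded rows exactly. When the sweep reaches cut $j$, the first $j-1$ tensors are isometries. Let $Y$ be the stored vector, viewed as a matrix across this cut. Then $YY^\dagger=V\rho V^\dagger$, where $V$ is an isometry and $\rho$ has dimension at most $\chi D$. We compute $\rho$ exactly from an iterated product of transfer matrices.

Round $\rho$ and diagonalize it approximately, with total error at most $e_0^2$. Among the eigenvectors with positive eigenvalue, keep the leading $\chi$, or all of them if there are fewer. They form an isometry $U_j$. Replace the $j$th tensor $B_j$ by $U_j$, and absorb $U_j^\dagger B_j$ into the next tensor. This replaces $Y$ by $PY$, with $P$ as in Lemma 2.

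Each step has polynomial size and polylogarithmic depth. Because $\rho$ is rounded first, every $U_j$ has a fixed polynomial bit length. With a common denominator for each tensor, the remaining bit lengths grow only additively.

An error bound $e\in[e_0,1]$ becomes at most $3Re\le Ge$ after a row. By Lemma 2 it becomes at most $Ge$ after a truncation. There are at most $n$ steps, so the final number $y$ is within $2^{-q-2}$ of $\Psi_\chi(s)$.

### 3. Conversion to an NQS

If $|y|<2^{-q-2}$, replace $y$ by $2^{-q-2}$. The error is then at most $3\cdot2^{-q-2}$. From a fixed list of polynomially many points, select $y_0$ with $|y/y_0-1|\le1/2$. The Taylor series of $\log(y/y_0)$ gives binary numbers $g_1,g_2$ with $|e^{g_1+ig_2}-y|\le2^{-q-3}$, in polylogarithmic depth.

On bits in $\{0,1\}$, negation is affine and conjunction is $\mathrm{ReLU}(x+x'-1)$. The circuit is therefore a ReLU network, and $g_1,g_2$ are affine in its output bits. Finally, replace $\mathrm{ReLU}(x)$ by $\mathrm{softplus}(\lambda x)/\lambda$, which differs from it by at most $(\ln2)/\lambda$. Errors grow at most exponentially with the size, so some $\lambda$ with polynomially many bits changes the amplitude by at most $2^{-q-3}$. ∎

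## Appendix E: Proof of Theorem 3 and Corollary 4

### 1. The three components

The PEPS is the direct sum of three PEPS, called the *signal*, the *buffer* and the *background*. They occupy orthogonal subspaces on every bond. Across any cut, the Schmidt values of a boundary vector are therefore the union of those of its three components. We call cut $L/2$ the central cut.

**Signal** (bond dimension $2w+1$). A register $(u_0,u)\in\mathbb C^{w+1}$ starts at $2(1,\theta^1)$ and follows a snake path through the first $L$ rows. The site with spin $s_i$ adds $u_0s_i$ times the $i$th column of $W^1$ to $u$. Unused legs carry a fixed unit vector. In these rows the boundary vector is a product vector of norm at least 2, and the register ends at $2(1,z^1)$.

Choose $\eta>0$ with $\eta|z^t_k(s)|\le1/2$ for all $t,k,s$. We call rows $L+1,\dots,L+\ell$ *active*. Row $L+t$ obtains $(1,z^t)$ at site $L/2$ and outputs, on the two central legs,

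$$
2|0\rangle|0\rangle+\sum_{k=1}^w\sum_{\tau=\pm1}(1+\eta\tau z^t_k)\,|k,\tau\rangle|k,\tau\rangle . \tag{5}
$$

This is linear in $(1,z^t)$. It has $w+1$ Schmidt values above 1 and $w$ below 1.

The next row contracts leg $L/2+1$ with the all-ones covector, leaving a vector $y$ on leg $L/2$. It then forms the linear functionals

$$
y_0/2,\qquad (y_{k,+}+y_{k,-}-y_0/2)/\eta . \tag{6}
$$

If exactly the Schmidt values below 1 have been removed from (5), these equal $1$ and $|z^t_k|$. A further linear map gives $(1,z^{t+1})$ or, in the last row, $f(s)$.

**Buffer** (bond dimension 2). The boundary vector is initially $|0\cdots0\rangle$. Each of the $L/2$ rows preceding the last row performs an *insertion*. It contracts the two outermost legs with $\langle0|$, shifts each half outward by one site, and places $|00\rangle+|11\rangle$ on the two central legs. The last $\ell$ insertions occur in the active rows. The last row is zero on this component.

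**Background** (bond dimension 1). The boundary vector is a fixed product vector of squared norm $3\cdot2^{L/2}/\delta$. The last row is zero on this component too.

The total bond dimension is $2w+4$.

### 2. The effect of truncation

Fix $w+2\le\chi\le2^{L/2-\ell}$. We show by induction over the rows that, after each compression:

1. the background is intact, and the signal has lost exactly its Schmidt values below 1;
2. the buffer has rank at most $\chi-2$ at every cut, and its nonzero central Schmidt values all equal 1;
3. after $i$ insertions, the buffer is in state $|0\rangle$ on all legs outside the central $2i$.

Before the first insertion, all three components are product vectors and nothing is truncated. Let $\kappa$ denote the central rank of the buffer before a later row is applied. By property 3, the insertion produces $2\kappa$ central Schmidt values equal to 1.

*Non-central cuts.* The new rank of the buffer at such a cut equals its previous rank at a neighboring cut, so it is at most $\chi-2$. The signal and the background each have rank 1 there. The total rank is at most $\chi$, and these cuts discard nothing.

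A truncation can be written as a projector acting on the left side alone, or as one acting on the right side alone. The central truncation therefore raises no rank at any other cut, and it preserves property 3.

*The central cut in rows that are not active.* The signal and the background each contribute one value above 1. The buffer retains rank $\min(2\kappa,\chi-2)$. There are $L/2-\ell$ insertions before the first active row, so the rank on entering that row is

$$\min(2^{L/2-\ell},\chi-2)=\chi-2 .$$

*The central cut in active rows.* The spectrum consists of $w+2$ values above 1, then $2\kappa$ buffer values equal to 1, then $w$ signal values below 1. Suppose that $\kappa\ge\chi-w-2$, as is the case in the first active row. Every best rank-$\chi$ approximation then keeps the first group, keeps a subspace of dimension $\chi-w-2$ from the second, and removes the third. The new buffer rank is $\chi-w-2$, so the assumption holds again in the next row. Ties occur only within the buffer, whose spectrum stays flat whichever subspace is kept.

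This completes the induction. By property 1 and Eq. (6), the last row returns $f(s)$.

Each truncation removes at most $2\kappa+w\le3\chi$ values, none larger than 1. The norm of the background thus bounds the discarded weight by $\delta$.

Only the central cut ever acts, so the order of the cuts is irrelevant. The compressed vector has bond dimension at most $\chi$ and attains the Eckart–Young bound at the central cut. Every closest MPS of bond dimension $\chi$ is consequently a best rank-$\chi$ approximation across that cut, and is covered by the argument above. ∎

### 3. Proof of Corollary 4

Let $z=\sum_{i=1}^{N/2}2^i(s_i-s_{i+N/2})$. This integer vanishes exactly when the upper and lower halves of the configuration agree. Apply Theorem 3 with $\ell=1$ and the five nonzero pre-activations $z\pm\frac34$, $z\pm\frac14$ and $1$, taking

$$
f=\left|z+\tfrac34\right|+\left|z-\tfrac34\right|-\left|z+\tfrac14\right|-\left|z-\tfrac14\right|+|1|-1 .
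$$

This equals 1 at $z=0$ and vanishes at every other integer. It is the wave function of $N/2$ Bell pairs. Since $w=5$, we have $D=14$ and the cutoff range is $7\le\chi\le2^{L/2-1}$.

Without truncation, $y_{k,+}+y_{k,-}=2$, so Eq. (6) returns $1/\eta$ in place of each absolute value. The exact amplitude is then $1/\eta-1$ for every $s$. This is nonzero because $\eta\le1/2$, so the exact PEPS is the uniform product state. ∎
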